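# Minimum volume sets for ill-conditioned ellipsoids in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be an arbitrary distribution on $\mathbb R^d$, and let $V_\beta(\alpha)$ be the least volume of an ellipsoid of mass $\alpha$ whose axes have ratio at most $\beta$. For every fixed $\varepsilon>0$ we construct from a sample a set of mass at least $\alpha-\varepsilon$ and volume at most $V_\beta(\alpha)$. Sample size and running time, in the real-number model, are polynomial in both $d$ and $\beta$, with an exponent depending on $\varepsilon$. The estimator is randomized and is not itself an ellipsoid. Previously published polynomial-time procedures lose a volume factor exponential in $d$, and a factor $\exp(d^{1/2+o(1)})$ for balls. The main step replaces the condition number $\beta$ by a power of $\log(d\beta)$. It uses a controlled diffusion to find directions in which part of the data is concentrated. Applications to unrestricted ellipsoids for smoothed data and to level set estimation are given.

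*Keywords*: Excess mass; Generalized quantile function; High dimension; Level set estimation; Minimum volume ellipsoid; Semidefinite programming

## 1. Introduction

This paper concerns the computation of minimum volume sets (MV-sets) in high dimensions. Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ on $\mathbb R^d$, with empirical distribution $F_n$. Let $\mathbb E_\beta$ be the class of ellipsoids whose longest axis is at most $\beta$ times the shortest. Its generalized quantile function (Einmahl and Mason, 1992) is
$$V_\beta(\alpha)=\inf\{\mathrm{Leb}(E): E\in\mathbb E_\beta,\ F(E)\ge\alpha\}.$$
For $\beta=\infty$, the minimizer under $F_n$ is the minimum volume ellipsoid of Rousseeuw (1986).

Polonik (1997) obtained rates for empirical MV-sets and observed that the choice of a class of sets involves statistical accuracy, richness of the model and computing time. For ellipsoids the first two are compatible: polynomially many observations suffice for every $F$ (see also Scott and Nowak, 2006). Computing time is the obstacle.

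For balls, the core sets of Bădoiu et al. (2002) come within a volume factor $\exp(\tilde O(d/\log d))$ of the optimum in polynomial time. Gao et al. (2025a) reduced the factor to $\exp(d^{1/2+o(1)})$. For $\mathbb E_\beta$, Gao et al. (2025b) find an ellipsoid within a factor $(4\beta)^{2\gamma(d+1)}$, at the price of multiplying the uncovered mass by $O(1/\gamma)$. Their interest is in $\beta$ constant or polynomial in $d$. They also show, under the small set expansion conjecture, that a factor $\beta^{\Omega(d)}$ is unavoidable if the output must be an ellipsoid, even with some slack in coverage.

We show that if other sets are allowed as output, then no volume need be lost, throughout the range where $\beta$ is polynomial in $d$.

The main difficulty is that the optimal ellipsoid may have very short axes, which the observations outside it hide from any covariance matrix. Our procedure has three parts.

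1. It covers most observations in the ellipsoid by $e^D$ Gaussian level sets, where $D=O(\log d\beta)$.
2. It finds hidden short axes by searching $e^{O(D)}$ directions. An entropy bound gives an exponent linear in $D$, which makes the search polynomial. The level sets are then merged into one, relative to which no axis is too short by more than a power of $D$.
3. After these two steps have been iterated, a linear program over polynomials of bounded degree removes the remaining constant factor.

Several ingredients are borrowed. Setting aside regions of small volume and large mass combines excess mass (Hartigan, 1987) with filtering (Diakonikolas and Kane, 2023). The rounding in Lemma 3.2 follows the truncation method for the noncommutative Grothendieck inequality (see Naor et al., 2014). Lemma 4.1 is a rescaling argument in the spirit of Dunagan and Vempala (2008). Lemma 4.2 is modelled on the proof of the transport inequality of Talagrand (1996) by Föllmer's drift (Lehec, 2013). The last step uses one-sided polynomial approximation (Kanade and Thaler, 2014) and a decomposition of quadratic forms from Diakonikolas et al. (2010).

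Section 2 states the main results. Section 3 sets up a descent over Gaussian distributions. Section 4 treats long and short axes, and Section 5 combines these tools. All proofs are in Section 6.

## 2. Main results

We count operations on real numbers. Elementary functions and Gaussian and uniform random numbers are available. Spectral decompositions and linear and semidefinite programs count as polynomial-time operations.

**Theorem 2.1.** *There is an absolute constant $c_0\in(0,1)$, and for each $\varepsilon\in(0,1)$ a constant $C(\varepsilon)$ and a randomized algorithm, with the following property. Let $F$ be any distribution on $\mathbb R^d$. Given $\alpha\in(0,1]$ and $\beta\ge1$, the algorithm uses at most $(2d\beta)^{C(\varepsilon)}$ observations and operations. It returns a set $\hat S$ such that, with probability at least $1-\varepsilon$,*
$$F(\hat S)\ge\alpha-\varepsilon,\qquad \mathrm{Leb}(\hat S)\le(1-c_0\varepsilon)V_\beta(\alpha).$$
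*Membership in $\hat S$ can be decided within the same number of operations.*

Because the dependence on $\beta$ is polynomial, a weak assumption on $F$ removes the restriction on the axes.

**Corollary 2.2.** *Let $\alpha\ge2\varepsilon$. Suppose that, for known $r_0,r_1>0$, some ball of radius $r_1$ has mass at least $1-\varepsilon$ and every slab of width $r_0$ has mass less than $\alpha-\varepsilon$. Then, with $(2+dr_1/r_0)^{C(\varepsilon)}$ observations and operations, one obtains with probability at least $1-\varepsilon$ a set with*
$$F(\hat S)\ge\alpha-2\varepsilon,\qquad \mathrm{Leb}(\hat S)\le V_\infty(\alpha).$$

For example, let $F$ be any distribution on the unit ball convolved with $N(0,\sigma^2I)$, $\sigma\le1$. One can take $r_0=\varepsilon\sigma$ and $r_1=1+\sigma\sqrt{d/\varepsilon}$, so the cost is polynomial in $d$ and $1/\sigma$.

**Corollary 2.3.** *Suppose that $F$ has a density $f$, that $\Gamma=\{f\ge\lambda\}$ belongs to $\mathbb E_\beta$, and that $F(\Gamma)=\alpha$. On the event of Theorem 2.1, for every $t>0$,*
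$$F(\hat S\,\triangle\,\Gamma)\le F\{|f-\lambda|\le tf\}+\varepsilon/t .$$

**Remark.** The exponent $C(\varepsilon)$ is very large, and the procedure is not meant for practical use. The algorithm of Gao et al. (2025b) has no such exponent and returns an ellipsoid. We make no polynomial-time claim for superpolynomial $\beta$.

## 3. Gaussian descent

From now on $\varepsilon\le1/100$. The letters $C,c$ denote absolute positive constants, and $C_\varepsilon$ depends only on $\varepsilon$. "Polynomial" means at most $(2d\beta)^{C_\varepsilon}$. Running times may also depend polynomially on $n$, which is chosen last.

Suppose for now that the volume $v$ of a target $E\in\mathbb E_\beta$ is known. Rescale so that $v$ is the volume of a ball of radius $\sqrt d$, and put $\mathrm{vol}=\mathrm{Leb}/v$. For a Gaussian $\theta$ with centre $c_\theta$, covariance $\Sigma_\theta$ and precision $M_\theta=\Sigma_\theta^{-1}$, put
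$$z_\theta(x)=M_\theta^{1/2}(x-c_\theta),\qquad \ell_\theta=\tfrac12\big(|z_\theta|^2-\log\det M_\theta-d\big).$$
Then $E=\{\ell_*\le0\}$ for a Gaussian $\theta_*$ with $\det M_*=1$ and $\beta^{-2}I\preceq M_*\preceq\beta^2I$. If $\{\ell_\theta\le s\}=\{|z_\theta|\le r\}$, then
$$\mathrm{vol}\{\ell_\theta\le s\}=(r/\sqrt d)^de^{s-(r^2-d)/2}\le e^{s-(r-\sqrt d)^2/2}\le e^s.\tag{3.1}$$

*Tests.* We maintain a set $S_0$, initially empty, and write $\mu$ for the restriction of $F_n$ to its complement. To *test* a set $T$ with a volume bound $\mathrm{vol}(T)\le u$ is to check whether
$$\mu(T)\le u/\varepsilon+\tau.\tag{3.2}$$
Here $\tau$ is an inverse polynomial, fixed in the proof of Theorem 2.1. If (3.2) fails, we add $T$ to $S_0$ and restart. There are at most $1/\tau$ restarts, and always $\mathrm{vol}(S_0)\le\varepsilon$. All sublevel sets of $\ell_\theta$ can be tested, with the bound (3.1), by checking the levels $\ell_\theta(X_i)$.

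The statements below refer to a pass in which no test fails. "With high probability" means that the probability of an invalid volume bound, or of a false conclusion with all tests passed, can be made smaller than any given inverse polynomial.

*Moves.* For a centred quadratic $g(z)=z^{\mathsf T}Hz-\mathrm{tr}H+l^{\mathsf T}z$ with $H$ symmetric, write
$$\|g\|^2=\|H\|_F^2+|l|^2,\qquad [g]=\|H\|_{\rm op},\qquad \mathcal K_\rho=\{g:[g]\le1,\ \|g\|\le\rho\}.$$
If $[g]\le1/4$, multiplying the density of $\theta$ by $e^{g(z_\theta)}$ and normalizing gives a Gaussian $\theta^g$. Evaluating the Gaussian integral shows that
$$\ell_{\theta^g}\le\ell_\theta-g(z_\theta)+2\|g\|^2,\qquad \tfrac12M_\theta\preceq M_{\theta^g}\preceq\tfrac32M_\theta.\tag{3.3}$$
To *blend* $\theta$ with $\theta_0$ at weight $\xi$ is to normalize the weighted geometric mean of their densities. By Hölder's inequality, the resulting Gaussian $\theta'$ satisfies
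$$\ell_{\theta'}\le(1-\xi)\ell_\theta+\xi\ell_{\theta_0},\qquad M_{\theta'}\succeq\xi M_{\theta_0}.\tag{3.4}$$

*Comparison with the target.* Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. Put $\omega(\Sigma,\Sigma')=\sum_i h(\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. The function $h$ is convex and $h(2t)\le4h(t)$. Horn's log-majorization inequality for the singular values of a product (Bhatia, 1997) therefore gives
$$\omega(\Sigma,\Sigma'')\le2\omega(\Sigma,\Sigma')+2\omega(\Sigma',\Sigma'').\tag{3.5}$$

Given $\theta$, rotate $z=z_\theta$ so that $M_\theta^{-1/2}M_*M_\theta^{-1/2}=\mathrm{diag}(a_i)$, and put $b=z_\theta(c_*)$. Let $a_i'=a_i$ if $a_i\le1$, and $a_i'=\min(a_i,1+2\log a_i)$ otherwise. Define
$$\Delta_\theta=\tfrac12\sum_i(a_i'-1-\log a_i+a_i'b_i^2),\qquad Q_\theta=\tfrac12\sum_i(a_i-a_i')(z_i-b_i)^2 .$$

**Lemma 3.1.** *There is a centred quadratic $g_*$ with $\ell_\theta-\ell_*=g_*-\Delta_\theta-Q_\theta$. If $M_*\preceq e^LM_\theta$ with $L\ge1$, then $[g_*]\le L$ and $\|g_*\|^2\le6L\Delta_\theta$. In all cases,*
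$$\omega(\Sigma_\theta,\Sigma_*)+\sum_i\min(a_i,4)b_i^2\le C\Delta_\theta,\qquad \sum_{a_i>4}a_i(z_i-b_i)^2\le CQ_\theta.\tag{3.6}$$
*In particular $a_i$, $1/a_i$ and $|b|$ are at most $e^{C(\Delta_\theta+1)}$.*

**Lemma 3.2.** *Given a finitely supported measure $\nu$ and $\rho>0$, one can find in polynomial time a $g\in\mathcal K_\rho$ with $\int|g|\,d\nu\ge\frac1{10}\sup_{g'\in\mathcal K_\rho}\int|g'|\,d\nu$.*

For a set $U$ of observations, $\nu_U$ denotes $\mu$ conditioned on $U$. A *node* is a pair $(\theta,U)$. Quadratics and slabs at a node refer to the coordinates $z_\theta$.

A *descent* starts from a partition of a set $W$ into nodes. In each round, every node receives at most three proposed Gaussians. Each point chooses, among these and its current Gaussian, one minimizing $\ell$, and the node splits accordingly. The decrease of $\ell$ is the point's *gain*. All sublevel sets of all these Gaussians are tested. Let $\ell^{(t)}(x)$ be the value at $x$ after $t$ rounds.

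**Lemma 3.3.** *Consider $T$ rounds starting from $N_0$ nodes with $\ell^{(0)}\le D$. Let $\eta\le1/2$, $N=4^TN_0$ and $D_1\ge\log(N/(\varepsilon\eta\mu(W)))$. Suppose that $\tau\le\eta\mu(W)/(NB)$, where $B\ge1$ bounds $-\ell_\theta$ for all Gaussians involved. Then, for every $t\le T$,*
$$\nu_W\{\ell^{(t)}<-D_1\}\le2\eta,\qquad \int\ell^{(t)}d\nu_W\ge-D_1-1.$$
*In some round the mean gain is at most $(D+D_1+1)/T$.*

**Definition.** Let $G\subset E$ and $D\ge1$. A node $(\theta,U)$ is *$D$-regular for $G$* if
$$\Delta_\theta\le D,\qquad \int_G(\ell_\theta^++Q_\theta)\,d\nu_U\le D,\qquad \int|g|\,d\nu_U\le\sqrt D\,\|g\|+D[g]\quad\text{for all }g .$$

**Lemma 3.4.** *Let $\kappa,\rho,L\ge1$ and $D_1\ge0$. Suppose that $M_*\preceq e^LM_\theta$, that $\sup_{\mathcal K_\rho}\int|g|\,d\nu_U\le\kappa\rho^2$, that $\nu_U(G)\ge\eta$, and that $\ell_\theta\ge-D_1$ on $G\cap U$. Then the node is $C(\kappa/\eta)^2(D_1+\rho^2L)$-regular for $G$.*

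## 4. Long and short axes

A regular node may be much narrower than the target in some directions. The first lemma widens one Gaussian until it covers the target points of many nodes.

**Lemma 4.1.** *Let $W$ be partitioned into nodes, let $G\subset W\cap E$, and suppose that every node meeting $G$ is $D$-regular for $G$. Let $\Delta_{\theta_0}\le D$ and $\eta\le1/2$. From the partition and $\theta_0$ one can generate random Gaussians $\vartheta_0,\dots,\vartheta_J$, with $J\le CD/\eta$ and polynomial time per step, such that*
$$\omega(\Sigma_{\vartheta_j},\Sigma_*)\le CD/\eta,\qquad |z_{\vartheta_j}(c_*)|\le e^{CD},$$
*and the following hold.*

(a) *If $\Lambda\ge CD\eta^{-3}$, then with probability at least $1/2$ some $\vartheta_j$ satisfies*
$$\nu_W(G\cap\{\ell_{\vartheta_j}>\Lambda\})\le\eta.\tag{4.1}$$

(b) *If $\Lambda\ge CD^2\eta^{-3}$ and $M_*\preceq BM_{\theta_0}$ with $B\ge1$, then with probability at least $(\eta/2)^J$ some $\vartheta_j$ satisfies both (4.1) and $M_*\preceq CBD\,M_{\vartheta_j}$.*

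The next two results deal with directions in which the target is much narrower than a node. They concern a node $(\theta,U)$ such that, for some $D\ge\log(1/\varepsilon)$ and $A\ge1$,
$$\ell_\theta\le D\text{ on }U,\qquad \mu(U)\ge e^{-D},\qquad \int|g|\,d\nu_U\le A\|g\|\quad\text{for all }g.\tag{4.2}$$
A *$\delta$-slab with normal $u$* is a set $\{|\langle u,z\rangle-s|\le\delta\}$, where $|u|=1$. Both procedures take time polynomial in $d,n,e^D,1/\tau$, and require $\tau\le e^{-D}(2dD)^{-C'}$. Their exponents and $C'$ depend only on the parameters $\gamma,\delta,A$.

**Lemma 4.2.** *For $\gamma\in(0,1)$ there are $\sigma=\sigma(\gamma)>0$ and $c_1=c_1(\gamma,A)>0$ with the following property. Under (4.2) one can compute $O(2^D\log(2d\beta))$ unit vectors such that, for any fixed $\sigma$-slab with normal $u$ and $\nu_U$-mass at least $\gamma$, with high probability one of them has inner product at least $c_1$ with $u$.*

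**Proposition 4.3.** *For $\gamma,\delta\in(0,1)$ there is $\delta_0=\delta_0(\gamma,\delta,A)>0$ with the following property. If (4.2) holds and some $\delta_0$-slab has $\nu_U$-mass at least $\gamma$, then with high probability one finds a $\delta$-slab of mass at least $\gamma/2$.*

## 5. Reducing the condition number

Let $\eta\le\varepsilon$, and let $\tau$ be small enough for the applications of Lemma 3.3 and Proposition 4.3 in the proofs. Apart from running times and repetition factors, the bounds in this section do not involve $d$. This allows the two propositions to be iterated.

**Proposition 5.1.** *Suppose that $M_*\preceq RM_{\theta_0}$ with $R\ge3$, and put $D=C\eta^{-14}\log R$. In time $e^{CD}$ times a polynomial, one can compute at most $e^D$ Gaussians $\theta$, each with $M_*\preceq e^DM_\theta$. With high probability, the sets $\{\ell_\theta\le D\}$ cover $E\cap\{\ell_{\theta_0}\le R\}$ up to $\mu$-mass $3\eta$.*

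**Proposition 5.2.** *Let $D\ge C\log(1/\eta)$, and let at most $e^D$ Gaussians $\theta$ with $M_*\preceq e^DM_\theta$ be given. Let $W$ be the union of the sets $\{\ell_\theta\le D\}$, and suppose that $\mu(W\cap E)\ge\varepsilon$. Put $R'=C_\varepsilon D^2\eta^{-11}$. In time $\exp(C_\varepsilon D\eta^{-6})$ times a polynomial, one can compute $O(\exp(CD\eta^{-6})\log(2d\beta))$ Gaussians. With high probability one of them, $\vartheta$, satisfies*
$$M_*\preceq R'M_\vartheta,\qquad \mu(W\cap E\cap\{\ell_\vartheta>R'\})\le2\eta,$$
$$\omega(\Sigma_\vartheta,\Sigma_*)\le R',\qquad |z_\vartheta(c_*)|\le e^{R'}.\tag{5.1}$$

Once $R'$ is bounded, the following lemma applies.

**Lemma 5.3.** *Let $K\ge C$, and suppose that $\|\ell_\vartheta-\ell_*\|_{L^2(\vartheta)}\le K$. Put $\Omega=\{|\ell_\vartheta|\le K\}$. There is a polynomial $p\ge0$ of degree at most $K^{41}$ with $p\ge1$ on $E\cap\Omega$ and*
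$$\int_\Omega\big(p-(1+1/K)\mathbf 1\{\ell_*\le1/K\}\big)^+d\,\mathrm{vol}\le e^{-K}.$$

## 6. Proofs

**Proof of Lemma 3.1.** We have
$$\ell_\theta-\ell_*=\tfrac12\sum_i\big(z_i^2-a_i(z_i-b_i)^2+\log a_i\big).\tag{6.1}$$
This gives the identity, with $g_*=\sum_i\{\frac12(1-a_i')(z_i^2-1)+a_i'b_iz_i\}$.

Put $\delta_i=a_i'-1-\log a_i$. If $a_i'=a_i$, then $a_i<4$ and $\delta_i\ge(a_i-1)^2/8$. Otherwise $\delta_i=\log a_i>1$ and $(1-a_i')^2/4=\log^2a_i\le L\delta_i$. Together with $a_i'\le1+2L$, this proves the bounds on $g_*$.

For (3.6), note that $\delta_i\ge c\,h(\log a_i)$, that $a_i'\ge c\min(a_i,4)$, and that $a_i-a_i'\ge ca_i$ for $a_i>4$. □

**Proof of Lemma 3.2.** Call a random centred quadratic $g$, with matrix $H$, *admissible* if $\mathbf EH^2\preceq I$ and $\mathbf E\|g\|^2\le\rho^2$. Its *value* is $\int(\mathbf Eg(z)^2)^{1/2}d\nu$. Both notions depend only on the second moment matrix of the coefficients, so maximizing the value is a semidefinite program. Its optimum $m$ is at least the supremum in the lemma.

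Factor a solution of value at least $0.96m$ as $g=\sum_i s_ig_i$, where the $s_i$ are four-wise independent signs on a probability space of polynomial size. Since $\mathbf Eg(z)^4\le3(\mathbf Eg(z)^2)^2$, Hölder's inequality gives $\mathbf E\int|g|\,d\nu\ge0.55m$. With $P=\sum_iH_i^2\preceq I$,
$$\mathbf EH^4=P^2+\sum_{i<j}(H_iH_j+H_jH_i)^2\preceq P^2+2\sum_iH_iPH_i\preceq3P.$$
Clip the eigenvalues of $H$ to $[-2,2]$, obtaining $H^\circ$ and $g^\circ$. Since $(|x|-2)^+\le x^2/8$, we have $\mathbf E(H-H^\circ)^2\preceq3P/64$. Hence $4(g-g^\circ)$ is admissible, and $\mathbf E\int|g^\circ|\,d\nu\ge0.3m$.

The variable $N=2+\|g^\circ\|/\rho$ has mean at most $3$. So some outcome satisfies $\int|g^\circ/N|\,d\nu\ge m/10$, and $g^\circ/N\in\mathcal K_\rho$. □

**Proof of Lemma 3.3.** By (3.1) and (3.2), for $s\ge0$,
$$\nu_W\{\ell^{(t)}\le-D_1-s\}\le\eta e^{-s}+\eta/B .$$
Take $s=0$ for the first assertion, and integrate over $0\le s\le B$ for the second. The mean gains therefore sum to at most $D+D_1+1$. □

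**Proof of Lemma 3.4.** By scaling, $\int|g|\,d\nu_U\le\kappa(\rho\|g\|+\rho^2[g])$ for all $g$. On $G$ we have $g_*\ge\ell_\theta+\Delta_\theta+Q_\theta$. Hence
$$\int_G\{(\ell_\theta+D_1)+\Delta_\theta+Q_\theta\}\,d\nu_U\le D_1+\kappa\rho\sqrt{6L\Delta_\theta}+\kappa\rho^2L .$$
The three terms on the left are nonnegative, and the second contributes at least $\eta\Delta_\theta$. This bounds $\Delta_\theta$, and then the other two terms. □

**Proof of Lemma 4.1.** Start with $\vartheta_0=\theta_0$. The centre $c_0$ never changes. Write $\Sigma_j$ for the covariance of $\vartheta_j$, and $y=z_{\vartheta_j}(x)$.

On a node $(\theta,U)$ we have $y=Az+y_0$, where $z=z_\theta$. Let $P$ be the orthogonal projection onto the span of $y_0$ and the left singular vectors of $A$ with singular values outside $[1/2,2]$. Draw $x$ from $\nu_W$, put $e=Py/|Py|$, and set
$$\Sigma_{j+1}=\Sigma_j^{1/2}(I+ee^{\mathsf T})\Sigma_j^{1/2}.$$
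If $Py=0$, make no change. Take $J=\lceil C_1D/\eta\rceil$ steps, with $C_1$ fixed below.

The covariances increase, and each step at most doubles the determinant. Thus $\omega(\Sigma_j,\Sigma_0)\le2j$. By (3.5) and (3.6), both $\omega(\Sigma_j,\Sigma_*)$ and $\omega(\Sigma_j,\Sigma_\theta)$ are at most $CJ$, for every regular node. The bound on $z_{\vartheta_j}(c_*)$ follows from Lemma 3.1.

*Two estimates on a regular node.* Put $H=A^{\mathsf T}(I-P)A-I$. The bound on $\omega$ shows that $\|H\|_{\rm op}\le3$, and that $\mathrm{rank}\,P$, $\|H\|_F^2$ and $\mathrm{tr}H-\log\det(A^{\mathsf T}A)$ are at most $CJ$. Since
$$2(\ell_{\vartheta_j}-\ell_\theta)=|Py|^2+z^{\mathsf T}Hz-\log\det(A^{\mathsf T}A),$$
regularity gives
$$\int_G\big(\ell_{\vartheta_j}-\tfrac12|Py|^2\big)^+d\nu_U\le CJ.\tag{6.2}$$

Next put $\Xi=\Sigma_*+(c_*-c_0)(c_*-c_0)^{\mathsf T}$. Write $y=A_*w+y_*$, where $w=z_{\theta_*}(x)$. In the $y$-coordinates, $\Xi$ becomes $\Xi'=A_*A_*^{\mathsf T}+y_*y_*^{\mathsf T}$. We claim that
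$$\int_G(Py)^{\mathsf T}(I+\Xi')^{-1}Py\;d\nu_U\le CJ.\tag{6.3}$$
Let $\Pi$ project onto the span of the range of $P$, the vector $y_*$, and the left singular vectors of $A_*$ with singular values above $2$. Let $\Pi'$ project onto the row space of $\Pi A_*$. Both have rank at most $CJ$, and
$$Py=A_*\Pi'w+y_*-(I-\Pi)A_*\Pi'w-\Pi(I-P)Az .$$
A vector $A_*w'+y_*+r$ has squared $(I+\Xi')^{-1}$-norm at most $|w'|^2+1+|r|^2$. So the integrand in (6.3) is at most $C(1+|\Pi'w|^2+|\Pi(I-P)Az|^2)$.

By (3.6), $w=B'z+r'$ with $\|B'\|_{\rm op}\le2$ and $|r'|^2\le C(\Delta_\theta+Q_\theta)$. Regularity gives $\int|B''z|^2d\nu_U\le CJ$ for every matrix $B''$ of norm at most $2$ and rank at most $CJ$. Taking $B''=\Pi'B'$ and $B''=\Pi(I-P)A$ proves (6.3).

Put $\Lambda_0=CJ/\eta$. Call a step *successful* if $e^{\mathsf T}(I+\Xi')^{-1}e\le\Lambda_0/\Lambda$. Outside a subset of $G$ of $\nu_W$-mass $\eta/2$, the integrands in (6.2) and (6.3) are at most $\Lambda_0$. If $\Lambda\ge2\Lambda_0$, a remaining point with $\ell_{\vartheta_j}>\Lambda$ has $|Py|^2\ge\Lambda$. So whenever (4.1) fails, the next step succeeds with probability at least $\eta/2$.

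*A potential.* With $\kappa=\eta/20$, put
$$\Phi(\Sigma)=\log\det((1-\kappa)\Sigma+\kappa\Xi)-(1-\kappa)\log\det\Sigma-\kappa\log\det\Xi .$$
Since $0\le\log(1-\kappa+\kappa e^t)-\kappa t\le h(t)$, we have $0\le\Phi(\Sigma)\le\omega(\Sigma,\Xi)$. In the coordinates of $\theta_0$,
$$\omega(\Sigma_*,\Xi)\le2\log\Big(1+\sum_ia_ib_i^2\Big)\le CD .$$
Thus $\Phi(\Sigma_0)\le CD$, with a constant independent of $C_1$.

A step changes $\Phi$ by
$$\log\big(1+(1-\kappa)e^{\mathsf T}((1-\kappa)I+\kappa\Xi')^{-1}e\big)-(1-\kappa)\log2 .$$
This is always at most $\kappa$. For a successful step it is at most $-1/2$, provided $\Lambda\ge10\Lambda_0/\kappa$. Until (4.1) holds, the expected change is therefore at most $-\eta/5$. The expected waiting time is at most $5\Phi(\Sigma_0)/\eta$, which proves (a) for large $C_1$.

For (b), there cannot be more than $2\Phi(\Sigma_0)<J$ successes in a row from the start. So with probability at least $(\eta/2)^J$, (4.1) is reached through successful steps only. Each such step gives $\Sigma_{j+1}+\Xi\preceq(1+\Lambda_0/\Lambda)(\Sigma_j+\Xi)$. For $\Lambda\ge J\Lambda_0$ we obtain $\Sigma_j\preceq3(\Sigma_0+\Xi)$. Finally, $\Sigma_0\preceq B\Sigma_*$, and $\Xi\preceq(1+\sum_ia_ib_i^2)\Sigma_*\preceq CBD\,\Sigma_*$ by (3.6). □

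**Proof of Lemma 4.2.** We move the data by a distance of order $\sqrt D$ so that their low moments become Gaussian. The displacement must then be correlated with $u$.

Choose $\sigma\le1/2$ so that, with $t_*=1-\sigma^2$, every interval of length $6\sigma$ has $N(0,t_*)$-mass at most $\gamma/8$. By the method of moments there are $k\ge2$ and a tolerance, depending only on $\gamma$, such that any law whose first $k$ moments match those of $N(0,t_*)$ within that tolerance gives such intervals mass at most $\gamma/4$.

*The process.* Given $x$, let $\tilde z=\chi z/|z|$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Use any fixed direction if $z=0$. Let $Y_t=t\tilde z+B^\circ_t$, where $B^\circ$ is an independent Brownian bridge. Given $\tilde z$, the process $Y$ is a Brownian motion with drift $b_t=(\tilde z-Y_t)/(1-t)$. If $x$ is uniform on $\{\ell_\theta\le D\}$, then $\tilde z$ is standard Gaussian and $Y$ is a standard Brownian motion.

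For a bounded control $\psi$ adapted to $Y$, put
$$Z_t=Y_t-\int_0^t\psi_s\,ds,\qquad \mathcal L=\int_0^{t_*}\psi\cdot dY-\tfrac12\int_0^{t_*}|\psi|^2dt .$$
Under the uniform law of $x$, the variable $e^{\mathcal L}$ has mean $1$. Below, $\mathbf E$ refers to $x\sim\nu_U$.

*The control.* For multi-indices $1\le|a|\le k$, let $H_a(t,z)$ be the Hermite polynomial solving $\partial_tH_a+\frac12\nabla^2H_a=0$ with $H_a(0,z)=z^a$. Put
$$m_a(t)=\mathbf EH_a(t,Z_t),\qquad p_t=\sum_am_a(t)H_a(t,\cdot).$$
Then $m(0)=0$, and Itô's formula gives
$$\tfrac12\tfrac{d}{dt}|m(t)|^2=\mathbf E\,\nabla p_t(Z_t)\cdot(b_t-\psi_t).$$
Let $\psi_t^\circ$ be $\lambda\nabla p_t(Z_t)$ with its coordinates clipped to $[-K,K]$. Here $\lambda$ is a large multiple of $D$, depending on $\gamma$. When $|b_t|_\infty\le K$, a coordinatewise check gives
$$\lambda\nabla p_t(Z_t)\cdot(b_t-\psi_t^\circ)\le\psi_t^\circ\cdot(b_t-\psi_t^\circ).\tag{6.4}$$

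The actual control $\psi$ is constant between grid times of spacing $\epsilon_1$. At each grid time it is given by the formula for $\psi^\circ$, with $m(t)$ estimated to accuracy $\epsilon_1$ by simulating the process constructed so far. We condition on these estimates, which are accurate with high probability.

Since $|Z_t-Y_t|\le K\sqrt d$, all moments of fixed order of the quantities above are bounded by polynomials in $d,K,\lambda$. On the other hand, $|b_t|\le\chi+\sigma^{-2}|B_t^\circ|$ has Gaussian tails that do not depend on $K$. For a suitable $K$, polynomial in $d$ and $D$, the event $|b_t|_\infty>K$ therefore contributes at most $1/2$ to the expectation of (6.4). Also, $\psi_t-\psi_t^\circ$ has $L^2$-norm at most $\sqrt{\epsilon_1}$ times a polynomial in $d$ and $D$. An inverse polynomial $\epsilon_1$ makes its contribution at most $1/2$.

Since $\mathbf E\mathcal L=\mathbf E\int(\psi\cdot b-\frac12|\psi|^2)\,dt$, integrating (6.4) yields
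$$\tfrac\lambda2|m(t_*)|^2+\tfrac12\mathbf E\int_0^{t_*}|\psi|^2dt\le\mathbf E\mathcal L+1.\tag{6.5}$$

*The tests.* Let $\mathcal L_\infty(x)$ be the conditional mean of $\mathcal L$ given $x$. Its absolute value is at most some $B$, polynomial in $d$ and $D$. By Jensen's inequality, $e^{\mathcal L_\infty}$ has mean at most $1$ under the uniform law.

Let $\bar{\mathcal L}(x)$ be the average of $\mathcal L$ over $N$ fixed independent draws of $(\chi,B^\circ)$, clipped to $[-B,B]$. Only the values of $B^\circ$ at grid times are needed. At each $x$ the mean squared error is at most a polynomial divided by $N$. So for polynomial $N$, with high probability, $\int|\bar{\mathcal L}-\mathcal L_\infty|\,d\nu_U\le1$ and, for all $s$,
$$\mathrm{vol}\{\ell_\theta\le D,\ \bar{\mathcal L}\ge s\}\le e^{D+1-s}+\varepsilon\tau .$$
Test these sets for the integers $0\le s\le B$. If they pass, then
$$\nu_U\{\bar{\mathcal L}\ge s\}\le e^{2D+1-s}/\varepsilon+2\tau e^D,$$
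and hence $\mathbf E\mathcal L\le CD$.

By (6.5), $\mathbf E\int|\psi|^2dt\le CD$ and $|m(t_*)|^2\le CD/\lambda$. For a unit vector $w$, the Hermite polynomial of degree $j$ in $\langle w,z\rangle$ is a combination of the $H_a$ whose coefficient vector has norm at most $\sqrt{j!}$. Thus, for large $\lambda/D$, every $\langle w,Z_{t_*}\rangle$ has its first $k$ moments within the required tolerance, and second moment at most $2$.

*The list.* Put $V=\int_0^{t_*}\psi\,dt+t_*(z-\tilde z)$, so that
$$Z_{t_*}+V=t_*z+B^\circ_{t_*}.$$
With probability at least $\gamma/2$, the point $z$ lies in the slab and $|\langle u,B^\circ_{t_*}\rangle|\le\sigma$. If also $|\langle u,V\rangle|<\sigma$, then $\langle u,Z_{t_*}\rangle$ lies in a fixed interval of length $6\sigma$. Therefore
$$\mathbf P\{|\langle u,V\rangle|\ge\sigma\}\ge\gamma/4.\tag{6.6}$$

The same identity gives $\mathbf E|\langle w,V\rangle|\le A+3$ for every unit vector $w$. Applying (4.2) to $|z|^2-d$ gives $\mathbf E|z-\tilde z|\le A+2$. The first summand of $V$ has second moment at most $CD$.

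Draw $r=\lceil D\rceil$ independent copies $V_i$. Symmetrization and the contraction principle, with random signs $s_i$, give
$$\mathbf E\sup_{|w|=1}\frac1r\sum_i|\langle w,V_i\rangle|\le A+3+\frac Cr\,\mathbf E\Big|\sum_is_iV_i\Big|\le CA .$$
By this and (6.6), with probability at least $\gamma/16$ the supremum is at most $CA/\gamma$ while $r^{-1}\sum_i|\langle u,V_i\rangle|\ge\sigma\gamma/8$. On that event, the vector $r^{-1}\sum_i\mathrm{sign}\langle u,V_i\rangle\,V_i$ has norm at most $CA/\gamma$ and inner product at least $\sigma\gamma/8$ with $u$.

List all nonzero signed sums of the $V_i$, normalized. Repeat the drawing $O(\log(2d\beta))$ times. □

**Proof of Proposition 4.3.** Put $\delta_1=\gamma\delta/(8A)$ and $\delta_0=\delta_1\sigma(\gamma/2)/2$. Let $u$ be the normal of the given slab.

If $|u-a|\le\delta_1$, then $\nu_U\{|\langle u-a,z\rangle|>\delta/4\}\le\gamma/2$. Hence some $\delta$-slab with normal $a/|a|$ has mass at least $\gamma/2$. It suffices to list candidates $a$, one of which is this close to $u$, and to return the heaviest $\delta$-slab in any listed direction.

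Start from $a=0$, and suppose that $\delta_1<|u-a|\le1$. Outside a set of mass $\gamma/4$ we have $|\langle a,z\rangle|\le8A/\gamma$. Cut this range into $N_1$ intervals of length at most $\delta_0$, and cut $U$ accordingly. Some part $U'$ has $\nu_U(U')\ge\gamma/(4N_1)$, and at least a fraction $\gamma/2$ of it lies in the given slab.

That fraction also lies in a $\sigma(\gamma/2)$-slab with normal $(u-a)/|u-a|$. The node $(\theta,U')$ satisfies (4.2), with $4N_1A/\gamma$ in place of $A$ and with $D$ increased by a constant. Lemma 4.2 therefore lists a unit vector $a'$ with $\langle u-a,a'\rangle\ge c_1\delta_1$. Replacing $a$ by $a+c_1\delta_1a'$ lowers $|u-a|^2$ by at least $(c_1\delta_1)^2$.

Try all parts and all listed vectors, to depth $\lceil(c_1\delta_1)^{-2}\rceil$, keeping every candidate. This depth depends only on $\gamma,\delta,A$. □

**Proof of Proposition 5.1.** Every Gaussian assigned to a node is first blended with $\theta_0$ at weight $1/R$. By (3.4), $M_*\preceq e^LM_\theta$ at all nodes, where $L=2\log R$. Only points with $\ell_{\theta_0}\le R$ are used. Put
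$$T'=\lceil4\eta^{-2}\log_2R\rceil,\qquad m_0=\eta2^{-T'}.$$

*Halving.* Let $(\theta,W)$ be a node with $\ell_\theta\le s$ on $W$, where $D<s\le R$ and $\mu(W)\ge m_0$. We claim that if $\nu_W(E)\ge\eta$, then with high probability we can find a blended $\theta'$ with
$$\nu_W\{\ell_{\theta'}\le s/2\}\ge\eta/4.\tag{6.7}$$

Run a descent from $(\theta,W)$ with $T=\lceil C_2\eta^{-7}L\rceil$ rounds, and put $\rho^2=s/T$. At each node propose the blends of $\theta^{\pm g/4}$, where $g\in\mathcal K_\rho$ comes from Lemma 3.2. Apply Lemma 3.3 with $\eta/16$ in place of $\eta$. We can take $D_1\le CT$. If the constant in $D$ is large relative to $C_2$, then $\rho\ge1$ and $D_1\le\rho^2L\le s$.

By (3.3) and (3.4), a point gains at least
$$|g|/8-\rho^2/8-1+\ell^{(t)}/R .$$
In the round of least mean gain, that mean is at most $3\rho^2$. By Lemmas 3.2 and 3.3, the nodes at the start of this round satisfy
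$$\sum_U\nu_W(U)\sup_{\mathcal K_\rho}\int|g|\,d\nu_U\le C\rho^2 .$$

Remove from $W\cap E$, in turn:

- the nodes whose supremum exceeds $C\rho^2/\eta$;
- the points with $\ell^{(t)}<-D_1$;
- the nodes in which the remaining points of $E$ form a fraction less than $\eta/8$.

Each removal costs $\nu_W$-mass at most $\eta/8$. The remaining set $G$ has mass at least $\eta/2$. By Lemma 3.4, all nodes meeting it are $C\eta^{-4}sL/T$-regular for $G$.

Run Lemma 4.1, with $\eta/4$ in place of $\eta$, repeatedly from the Gaussian of every node. For large $C_2$, part (a) applies with $\Lambda=s/4$ when the starting node meets $G$. Blending turns the bound $s/4$ into at most $s/4+1\le s/2$. So the blended candidate with the largest mass at level $s/2$ satisfies (6.7).

*Iteration.* Start from one node, with Gaussian $\theta_0$ and level $R$. In each of $T'$ stages, apply the halving procedure to every node of level $s>D$ and mass at least $m_0$. Move its points with $\ell_{\theta'}\le s/2$ to a new node of level $s/2$.

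A point moves at most $\log_2R$ times. So in some stage the moved mass is at most $\eta^2/4$. Consider the nodes of level above $D$ at the start of that stage.

- Those lighter than $m_0$ have total mass at most $\eta$.
- Those with $\nu_W(E)<\eta$ contain mass at most $\eta$ from $E$.
- The others have total mass at most $\eta$, by (6.7).

Return the Gaussians of the nodes of level at most $D$. There are at most $2^{T'}\le e^D$ of them. □

**Proof of Proposition 5.2.** Assign each point of $W$ to its best Gaussian, and run a descent of $\lceil D\rceil$ rounds. Two proposals are $\theta^{\pm g/4}$, with $g\in\mathcal K_1$ from Lemma 3.2.

At nodes of mass at least $e^{-4D}$ there is a third proposal. Run Proposition 4.3 with $4D$ in place of $D$, with $\gamma=\varepsilon/16$ and $A=C/\varepsilon$, and with $\delta$ so small that
$$\tfrac\gamma2\big(\log(1/\delta)-\tfrac12\big)>48/\varepsilon.\tag{6.8}$$
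If it returns $\{|\langle a,z\rangle-s|\le\delta\}$, propose the Gaussian in which the law of the coordinate $\langle a,z\rangle$ is replaced by $N(s,\delta^2)$. Every point of the slab gains at least $\log(1/\delta)-\frac12$.

There are at most $e^{3D}$ nodes, and $M_*\preceq e^{3D}M_\theta$ at each. Lemma 3.3 applies with $\eta/16$ and $D_1=4D$. Take the partition at the start of a round with mean gain at most $6$.

For $\zeta\in\{\varepsilon,\eta\}$, remove from $W\cap E$, in turn:

- the nodes with mean gain above $48/\zeta$;
- the nodes with $\mu$-mass below $e^{-4D}$;
- the points with $\ell^{(t)}<-4D$;
- the nodes in which the remaining points of $E$ form a fraction less than $\zeta/8$.

Each removal costs $\nu_W$-mass at most $\zeta/8$. Call the remaining set $G_\zeta$. By (3.3) and Lemma 3.2, each node meeting it satisfies $\int|g|\,d\nu_U\le(C/\zeta)\|g\|$ for all $g$. By Lemma 3.4, each such node is $C\zeta^{-4}D$-regular for $G_\zeta$.

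Since $\nu_W(E)\ge\varepsilon$, some node $(\theta_0,U)$ meets $G_\varepsilon$. By regularity and Markov's inequality, $Q_{\theta_0}\le C_\varepsilon D$ on a fraction at least $\gamma$ of $U$. If some $a_i>4$, then (3.6) places this fraction in a $(C_\varepsilon D/a_i)^{1/2}$-slab. That half-width must exceed $\delta_0$. Otherwise Proposition 4.3 and (6.8) would give this node a mean gain above $48/\varepsilon$. Consequently
$$M_*\preceq C_\varepsilon D\,M_{\theta_0}.$$

Now apply Lemma 4.1(b) with $G=G_\eta$, regularity parameter $C\eta^{-4}D$, and $B=C_\varepsilon D$. Here $J\le CD\eta^{-5}$. Start from every node, repeat $O((2/\eta)^J\log(2d\beta))$ times, and return all Gaussians produced. With high probability one of them has all the stated properties. □

**Proof of Lemma 5.3.** If $\mathrm{vol}(\Omega)\le e^{-K}$, take $p=1$. Otherwise (3.1) shows that $\big||z|-\sqrt d\big|\le4\sqrt K$ on $\Omega$. Let $\pi$ be the uniform law on $\Omega$.

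For a quadratic $f$, a unit vector $u$ and a radius $\varrho$ in this range, extrapolation in one variable gives
$$|f(\varrho u)|\le CK\int_{\sqrt d}^{\sqrt d+1}|f(tu)|\,dt .$$
The chi density is bounded below on this interval, uniformly in $d$. By rotation invariance,
$$\|f\|_{L^r(\pi)}\le CK\|f\|_{L^r(\vartheta)},\qquad r\ge1.\tag{6.9}$$

Put $a=K^{10}$. Split the matrix of $\ell_\vartheta-\ell_*$ according to whether its eigenvalues exceed $a^{-2}$, lie below $-a^{-2}$, or lie in between. This gives
$$\ell_*=w_4-w_1^2+w_2^2-w_3-c',\qquad w_4=\ell_\vartheta ,$$
with a constant $c'$. Here $w_1^2,w_2^2$ are positive semidefinite forms with trace at most $K^2a^2$ and Frobenius norm at most $K$. The centred quadratic $w_3$ has $\|w_3\|\le K$ and $[w_3]\le a^{-2}$.

The Hanson–Wright bound $\|g\|_{L^r(\vartheta)}\le C(\sqrt r\|g\|+r[g])$ and (6.9) give, for $w=(w_1,\dots,w_4)$ and $r\ge2$,
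$$\big\||w|\big\|_{L^r(\pi)}\le C_3K^2\big(a+\sqrt r+r/a^2\big).\tag{6.10}$$

Let $r_0=2\lceil2K\rceil$, $R_0=9C_3K^2a$ and $R_1=K^{23}$. Regard $\ell_*$ as a function of $w\in\mathbb R^4$, and put
$$Y=\{|w|\le R_0,\ \ell_*\le0\},\qquad \Psi(w)=\big(1-6KR_0\,\mathrm{dist}(w,Y)\big)^+.$$
Then $\Psi=1$ on $Y$, and $\Psi=0$ where $\ell_*>1/K$.

By Jackson's theorem, a polynomial $P$ of degree at most $CK^6aR_1$ approximates $\Psi$ within $K^{-3}$ on $[-R_1,R_1]^4$. By averaging, we may take it even in $w_1$ and $w_2$. Put
$$p_1=\big(P/(1-K^{-3})\big)^{r_0},\qquad p=p_1+(|w|/R_0)^{r_0}.$$
The degree of $p_1$ in $w$ is at most $k=\lceil CK^{40}\rceil$. Thus $p$ is a nonnegative polynomial in $x$ of degree at most $K^{41}$, and $p\ge1$ on $E\cap\Omega$.

On the cube, $p_1\le1+1/K$, and $p_1\le e^{-r_0}$ where $\ell_*>1/K$. Outside the cube, Chebyshev's growth bound along lines through the origin gives $p_1\le2(2|w|/R_1)^k$. By (6.10), this last expression has $\pi$-mean at most $2e^{-k}$, and $(|w|/R_0)^{r_0}$ has mean at most $e^{-r_0}$. Since $\mathrm{vol}(\Omega)\le e^K$, the integral in the lemma is at most $4e^{K-r_0}\le e^{-K}$. □

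**Proof of Theorem 2.1.** We obtain mass $\alpha-C\varepsilon$ and volume $(1-\varepsilon)V_\beta(\alpha)$ with probability $1-C\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. We may assume $\alpha>2\varepsilon$.

*Step 1: reduction to a bounded problem.* Suppose that $v$ and a point $x_0\in E$ are known. The Gaussian $\theta_0=N(x_0,I)$ satisfies $M_*\preceq R_1M_{\theta_0}$ and $E\subset\{\ell_{\theta_0}\le R_1\}$, where $R_1=3\beta^2d$.

One *cycle* applies Propositions 5.1 and 5.2 to every current candidate. It replaces $R_j$ by
$$R_{j+1}=C_\varepsilon\eta_j^{-39}(\log R_j)^2 .$$
Perform the first cycle with $\eta_1=\varepsilon$. Continue with $\eta_j=1/\log R_j$ while $R_j>R_\infty$. Here $R_\infty=R_\infty(\varepsilon)\ge e^{1/\varepsilon}$ is chosen so that $C_\varepsilon(\log R)^{41}\le\sqrt R$ for $R>R_\infty$. Then $\sum_j\eta_j\le3\varepsilon$.

The first cycle has polynomial cost. There are $O(\log\log R_2)$ later cycles. Each multiplies the number of candidates by at most
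$$\exp\big(C_\varepsilon(\log R_2)^C\big)\log(2d\beta),$$
and costs at most a polynomial times this amount per candidate. Since $\log R_2\le C_\varepsilon+C\log\log R_1$, the total cost is polynomial.

In the construction of any one Gaussian, only polylogarithmically many moves increase the norm of the precision, each by a factor at most $C_\varepsilon$. So $-\ell_\theta\le(d+\log\det M_\theta)/2$ is polynomially bounded. The numbers of nodes, the reciprocals of the mass thresholds and all the quantities $e^D$ are polynomial too. None of these bounds depends on $\tau$ or $n$. Hence a single inverse polynomial $\tau$ meets all requirements of Lemma 3.3 and Proposition 4.3.

Consider the last pass, in which no test fails. If $\mu(E)<16\varepsilon$, then already $F_n(S_0)\ge F_n(E)-16\varepsilon$. Otherwise, follow the candidates guaranteed by the propositions. Their total loss is at most $5\sum_j\eta_j\le15\varepsilon$, so the mass assumption of Proposition 5.2 holds in every cycle.

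One final candidate $\vartheta$ therefore satisfies (5.1) with $R_\infty$, and $\mu(E\cap\{\ell_\vartheta>R_\infty\})\le15\varepsilon$. By (5.1) and (6.1), $\|\ell_\vartheta-\ell_*\|_{L^2(\vartheta)}$ is bounded in terms of $\varepsilon$. Choose $K=K(\varepsilon)$ larger than this bound, $R_\infty$ and $C/\varepsilon$. The pass ends by testing the sublevel sets of all final candidates. Thus, with $\Omega=\{|\ell_\vartheta|\le K\}$,
$$\mu(E\cap\Omega)\ge\mu(E)-16\varepsilon .$$

*Step 2: a linear program.* For each final candidate, simulate uniform points in $\{\ell_\vartheta\le K\}$ to obtain an unbiased discrete approximation $\hat\lambda$ of $\mathrm{vol}$ on $\Omega$. With polynomially many points, its atoms are at most $\varepsilon^3/4$. By the Vapnik–Chervonenkis inequality, with high probability it is also accurate to within $\varepsilon$ on all Boolean combinations of $C\varepsilon^{-2}$ polynomial inequalities of degree at most $K^{41}$.

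Maximize $\int_\Omega\min(p,1)\,d\mu$ over polynomials of that degree, subject to
$$p\ge0\text{ at the observed and simulated points of }\Omega,\qquad \int p\,d\hat\lambda\le1-5\varepsilon .$$
This is a linear program. For the good candidate, Markov's inequality shows that the polynomial of Lemma 5.3 has $\hat\lambda$-integral at most $1+3\varepsilon$, except with probability $C\varepsilon$. Multiplied by $1-8\varepsilon$, it is feasible. So the optimum is at least $\mu(E\cap\Omega)-8\varepsilon$.

To turn the solution into a set, let $m=\lceil1/\varepsilon\rceil$ and $Y_i=\Omega\cap\{\lfloor m\min(p,1)\rfloor=i\}$ for $1\le i\le m$. Cut each $Y_i$ along the first coordinate into $m$ parts of equal $\hat\lambda$-mass, up to one atom. Keep the $i$ parts of largest $\mu$-mass. The union $S_1$ of the kept parts satisfies
$$\mu(S_1)\ge\int_\Omega\min(p,1)\,d\mu-\varepsilon,\qquad \mathrm{vol}(S_1)\le1-3\varepsilon .$$
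Choose the candidate with the largest $\mu(S_1)$, and put $S=S_0\cup S_1$. Then
$$\mathrm{Leb}(S)\le(1-2\varepsilon)v,\qquad F_n(S)\ge F_n(E)-25\varepsilon.\tag{6.11}$$
The volume bound holds whether or not $v$ and $x_0$ correspond to a target.

*Step 3: unknown volume and location.* Suppose for the moment that $|F_n-F|\le\varepsilon$ on all ellipsoids and all possible outputs. Let $B_0$ be a smallest ball centred at an observation with $F_n(B_0)\ge\alpha-\varepsilon$, and put $v_0=\mathrm{Leb}(B_0)$. If $v_0=0$, return $B_0$.

Every ellipsoid of mass $\alpha$ has diameter at least the radius of $B_0$. Hence $V_\beta(\alpha)\ge(2\beta)^{-d}v_0$.

Run Steps 1 and 2 for each $v=e^{\varepsilon j}$, $j\in\mathbb Z$, in $[(2\beta)^{-d}v_0,4v_0]$, and for each $x_0$ among the first $\lceil\varepsilon^{-2}\rceil$ observations. Among $B_0$ and the outputs with $F_n(S)\ge\alpha-26\varepsilon$, return the set with the smallest volume bound. That bound is $v_0$ for $B_0$ and $(1-2\varepsilon)v$ for the others.

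If $V_\beta(\alpha)\ge2v_0$, then $B_0$ already suffices. Otherwise let $v$ be the first grid value strictly above $V_\beta(\alpha)$. There is a nonrandom $E\in\mathbb E_\beta$ with volume $v$ and $F(E)\ge\alpha$. Except with probability $\varepsilon$, one of the points $x_0$ lies in $E$. By (6.11), the returned set has mass at least $\alpha-27\varepsilon$ and volume at most
$$(1-2\varepsilon)e^\varepsilon V_\beta(\alpha)\le(1-\varepsilon)V_\beta(\alpha).$$

*Step 4: sample size.* The numbers of runs, restarts and randomized calls are polynomial, with bounds independent of $n$. Choose repetitions and simulation sizes so that all the high-probability statements hold together, except with probability $\varepsilon$.

Membership in any possible output is decided by a program of polynomial length, again independent of $n$, using real constants, arithmetic, square roots and comparisons. Such a program is an existential formula of polynomial size over the reals. The sets defined by these formulas form a class of polynomial VC dimension (Goldberg and Jerrum, 1995). A polynomial $n$ therefore gives the uniform bound assumed in Step 3, except with probability $\varepsilon$. □

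**Proof of Corollary 2.2.** Let $E=\{(x-c)^{\mathsf T}A(x-c)\le1\}$ have mass at least $\alpha$, and put $t=c_0\varepsilon/d$. Average the inequalities defining $E$ and the ball, with weights $1-t$ and $t$. Their intersection then lies in an ellipsoid $E'$ with matrix $(1-t)A+tr_1^{-2}I$. Thus
$$F(E')\ge\alpha-\varepsilon,\qquad \mathrm{Leb}(E')\le\mathrm{Leb}(E)/(1-c_0\varepsilon).$$
All axes of $E'$ have lengths between $r_0$ and $2r_1/\sqrt t$. Apply Theorem 2.1 at level $\alpha-\varepsilon$ with $\beta=2r_1/(r_0\sqrt t)$. □

**Proof of Corollary 2.3.** We use the excess mass identity, as in Lemma 3.2 of Polonik (1997):
$$\int_{\hat S\triangle\Gamma}|f-\lambda|\,dx=F(\Gamma)-F(\hat S)-\lambda\big(\mathrm{Leb}(\Gamma)-\mathrm{Leb}(\hat S)\big)\le\varepsilon .$$
So the part of $\hat S\triangle\Gamma$ on which $|f-\lambda|>tf$ has mass at most $\varepsilon/t$. □
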